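\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\;}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\argmax}{arg\,max}

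\begin{document}

\title{Fictitious play and dual averaging in the same population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonatomic games in which fictitious play and dual averaging are used side by side. Each player responds to a convex combination of the payoff of the average state and the average of past payoffs, two signals that coincide in linear games. We show that the population learns every smooth monotone game if and only if almost all players use the same combination. With constant regularization, it learns every smooth potential game if and only if this common combination is one of the two pure rules. Any other distribution of weights than a point mass allows a strictly concave potential game to reproduce any interior, equilibrium-free attractor of the best reply dynamics of any game. In particular, a mixture of logit fictitious play and exponential weights, in any proportions, can stay away from equilibrium forever in a congestion game, even when started from the uniform state. We also give an explicit condition on heterogeneity and payoff curvature under which convergence persists.
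\end{abstract}

\maketitle

\section{Introduction}

There are two simple ways to evaluate a strategy from the history of a population game. One can average the past states and compute the payoff at the result, as in fictitious play, or one can average the past payoffs, as in dual averaging. A commuter of the first kind asks how long a road takes under average traffic; a commuter of the second kind asks how long it has taken on average. Both procedures are standard in traffic assignment, where they are known as flow averaging and cost averaging \cite{Can97}.

Hadikhanloo, Laraki, Mertikopoulos and Sorin \cite{HLMS} treat the two rules in a common framework. Building on Hofbauer, Sorin and Viossat \cite{HSV09}, they observe that the rules coincide when payoffs are linear, and they analyze each of them in nonlinear potential and monotone games. Throughout, the whole population follows a single rule. Nothing coordinates a continuum of players on the order in which they average and evaluate, so it is natural to ask: \emph{does a population that contains both kinds of players still learn?}

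The literature on heterogeneous learning suggests that it should. In potential games, the positive correlation condition of Sandholm \cite{San01} accommodates mixtures of revision rules; see Jeng and Martins \cite{JM26} for recent work on such hybrids. In monotone games, Zusai \cite{Zus20} obtains a Lyapunov function for a heterogeneous population by adding those of its members. In congestion games, Blum, Even-Dar and Ligett \cite{BEL10} allow each player an arbitrary no-regret algorithm, and Krichene et al.\ \cite{KKDB15} allow different regularizers and learning rates. In the other direction, Golman \cite{Gol11} shows that mixing rules can change which equilibrium is selected, and Ben Mazziane et al.\ \cite{BMAD26} report simulations of an auction in which best-responders and no-regret learners do not appear to reach equilibrium together. Those two works mix rules that already differ in linear games. We know of no earlier result on populations that differ only in the order of averaging.

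\para{Overview of the paper}
After the preliminaries of Section~\ref{sec:prelims}, we give each player a type $\theta\in[0,1]$, the weight placed on the signal of fictitious play. Our main results, stated in Section~\ref{sec:dynamics}, answer the question for every distribution of types:
\begin{enumerate}[a)]
\item The population learns all smooth monotone games if and only if it has a single type.
\item With constant regularization, it learns all smooth potential games if and only if this single type is $0$ or $1$.
\item Every heterogeneous population of logit players fails in some congestion game when started from the uniform state.
\end{enumerate}
Section~\ref{sec:conv} proves the convergence statements, in a quantitative form that also covers mild heterogeneity. Section~\ref{sec:nonconv} proves the converse statements. Its main step is a simulation theorem, which embeds attractors of arbitrary best reply dynamics in strictly concave potential games. Section~\ref{sec:extensions} discusses extensions and what is left open.

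\section{Preliminaries}
\label{sec:prelims}

\subsection{Population games}
A population game consists of a finite strategy set $\A=\{1,\dots,A\}$ and a payoff field $F\colon\X\to\R^{\A}$ on the simplex $\X=\Delta(\A)$. We write $e_\alpha$ for the vertices of $\X$, and all norms are Euclidean. The set of equilibria $\Eq$ is the zero set of
\[
\Gap(x)=\max_{x'\in\X}\ip{F(x)}{x'-x}.
\]
Unless stated otherwise, $F$ is of class $C^2$ near $\X$. Its \emph{curvature} is the least $\kappa\geq0$ such that
\[
\norm{F(x')-F(x)-JF(x)(x'-x)}\leq\tfrac{\kappa}{2}\norm{x'-x}^2\quad\text{for all }x,x'\in\X,
\]
where $JF$ is the Jacobian of $F$.

\subsection{Classes of games}
The game is \emph{potential} if $F=\nabla P$ for some function $P$, and \emph{monotone} if $\ip{F(x')-F(x)}{x'-x}\leq0$ for all $x,x'\in\X$. In a \emph{congestion game}, each strategy is a subset of a finite set of resources, and $F_\alpha(x)=-\sum_{e\in\alpha}c_e(\sum_{\beta\ni e}x_\beta)$ for increasing cost functions $c_e$. Congestion games have a concave potential, so they belong to both classes.

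\subsection{Regularization}
A \emph{regularizer} is a continuous, $K$-strongly convex function $h$ on $\X$, with $K>0$. Its choice map $Q_h(w)=\argmax_{x\in\X}\{\ip{w}{x}-h(x)\}$ is $(1/K)$-Lipschitz, and the point $x=Q_h(w/\eps)$ satisfies
\begin{equation}
\label{eq:opt}
\ip{w}{x-x'}-\eps[h(x)-h(x')]\geq\tfrac{K\eps}{2}\norm{x-x'}^2\quad\text{for all }x'\in\X.
\end{equation}
The entropic regularizer gives the logit map $Q_h(w)_\alpha\propto e^{w_\alpha}$.

For $\eps>0$, let $\Eq_\eps$ be the set of fixed points of $x\mapsto Q_h(F(x)/\eps)$, and put $\Eq_0=\Eq$. The set $\Eq_\eps$ is nonempty by Brouwer's theorem. For $\eps>0$, \eqref{eq:opt} shows that it is a singleton in monotone games.

We call $x$ a \emph{$\zeta$-best response} to $w$ if $\ip{w}{x}\geq\max_\alpha w_\alpha-\zeta$. With $H=\max h-\min h$, the point $Q_h(w/\eps)$ is an $\eps H$-best response to $w$. In particular, $\Gap\leq\eps H$ on $\Eq_\eps$.

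\section{Dynamics}
\label{sec:dynamics}

\subsection{Mixed averaging}
Given states $X_1,\dots,X_n$, put $\bar X_n=\frac1n\sum_{k\leq n}X_k$ and $\bar F_n=\frac1n\sum_{k\leq n}F(X_k)$. A player of type $\theta\in[0,1]$ uses the forecast
\[
W_n(\theta)=\theta F(\bar X_n)+(1-\theta)\bar F_n.
\]
Types are distributed according to a probability measure $\rho$ on $[0,1]$, with mean $\bar\theta$ and standard deviation $\sigma$. After an initial history $X_1,\dots,X_{n_0}$, the population evolves by
\begin{equation}
\label{eq:MA}
\tag{MA}
X_{n+1}=\int X_{n+1}(\theta)\,d\rho(\theta),\qquad X_{n+1}(\theta)=Q_h\bigl(W_n(\theta)/\eps_n\bigr),\qquad n\geq n_0.
\end{equation}
The weights $\eps_n>0$ follow one of two regimes, and $\eps$ denotes their limit:
\begin{itemize}
\item[(C)] \emph{Constant:} $\eps_n=\eps>0$.
\item[(V)] \emph{Vanishing:} $\eps_n\to\eps=0$ and $n\eps_n\nearrow\infty$.
\end{itemize}

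\para{Links with the classical rules}
For $\rho=\delta_1$, \eqref{eq:MA} is regularized fictitious play, or its vanishing version \cite{BF13}. For $\rho=\delta_0$, it is dual averaging with learning rate $1/(n\eps_n)$; regime (V) contains the usual rates $n^{-p}$, $0<p<1$. The mixture discussed in the introduction is $\rho=\lambda\delta_1+(1-\lambda)\delta_0$. If $F$ is affine, the process does not depend on $\rho$ at all.

\subsection{Main results}
We say that the population \emph{learns} a game if, after every initial history, all accumulation points of $\bar X_n$ lie in $\Eq_\eps$.

\begin{theorem}
\label{thm:main}
Fix $\rho$, a sequence of weights, and a regularizer on each simplex.
\begin{enumerate}[(a)]
\item In either regime, the population learns all monotone games if and only if $\rho$ is a point mass. Otherwise, it fails in a game with six strategies and a strictly concave potential.
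\item In regime \textup{(C)}, the population learns all potential games if and only if $\rho=\delta_0$ or $\rho=\delta_1$.
\end{enumerate}
\end{theorem}

The failure in part (a) does not depend on a specially chosen history.

\begin{theorem}
\label{thm:congestion}
Suppose that $\rho$ is not a point mass, and fix weights in either regime. There is a congestion game with smooth, positive, strictly increasing costs in which \eqref{eq:MA}, run with logit choice, $n_0=1$ and $X_1$ uniform, has no accumulation point of $\bar X_n$ in $\Eq\cup\Eq_\eps$.
\end{theorem}

Both theorems are proved at the end of Section~\ref{sec:nonconv}.

\section{Analysis and results: convergence}
\label{sec:conv}

\subsection{Monotone games}
In monotone games, the effect of heterogeneity is controlled by the product $\sigma\kappa$, which vanishes when the population has one type or the game is affine.

\begin{theorem}
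\label{thm:monotone}
Let $X_n$ follow \eqref{eq:MA} in a monotone game.
\begin{enumerate}[(a)]
\item In regime \textup{(C)}, if $\sigma\kappa<\sqrt2\,K\eps$, then $X_n$ converges to the unique point of $\Eq_\eps$.
\item In regime \textup{(V)}, $\limsup_{n}\max_{x\in\X}\ip{F(x)}{x-\bar X_n}\leq\sigma\kappa/2$. In particular, if $\sigma\kappa=0$, then $\bar X_n$ converges to $\Eq$.
\end{enumerate}
\end{theorem}

The proof treats each type as a dual averager who receives modified payoffs. Put $\xi_1=0$ and
\[
\xi_k=kF(\bar X_k)-(k-1)F(\bar X_{k-1})-F(X_k),\qquad g_k(\theta)=F(X_k)+\theta\xi_k,
\]
so that $nW_n(\theta)=\sum_{k\leq n}g_k(\theta)$. We need two lemmas. The first holds for any sequence of states. For $\theta=1$, its second part is a discrete form of the dissipation argument of Hofbauer and Sandholm \cite{HS09} and Fox and Shamma \cite{FS13}.

\begin{lemma}
\label{lem:virtual}
We have $\norm{\xi_k}\leq\kappa$ and
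\begin{equation}
\label{eq:defect}
\sum_{k\leq n}\norm{\xi_k}\leq\frac\kappa2\sum_{k\leq n}\norm{X_k-x}^2\quad\text{for all }x\in\R^{\A}.
\end{equation}
If the game is monotone, then for all $\theta\in[0,1]$ and $x\in\X$,
\begin{equation}
\label{eq:dissip}
\sum_{k\leq n}\ip{g_k(\theta)}{x-X_k}\geq n\ip{F(x)}{x-\bar X_n}.
\end{equation}
\end{lemma}

\begin{proof}
Expand $F(\bar X_{k-1})$ and $F(X_k)$ around $\bar X_k$. The linear terms cancel in $\xi_k$, so
\begin{align*}
\norm{\xi_k}&\leq\tfrac\kappa2\bigl[(k-1)\norm{\bar X_{k-1}-\bar X_k}^2+\norm{X_k-\bar X_k}^2\bigr]\\
&=\tfrac\kappa2\bigl[(k-1)\norm{\bar X_{k-1}-x}^2+\norm{X_k-x}^2-k\norm{\bar X_k-x}^2\bigr].
\end{align*}
Taking $x=\bar X_{k-1}$ gives the first bound, and summing over $k$ gives \eqref{eq:defect}.

Since \eqref{eq:dissip} is affine in $\theta$, it suffices to check the endpoints. For $\theta=0$, it follows from monotonicity term by term. For $\theta=1$, let $L_k(x)=k\ip{F(\bar X_k)}{x-\bar X_k}$ and $L_0=0$. Then
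\[
L_k(x)-L_{k-1}(x)=\ip{g_k(1)}{x-X_k}+L_k(X_k)-L_{k-1}(X_k),
\]
and
\[
L_k(X_k)-L_{k-1}(X_k)=k(k-1)\ip{F(\bar X_k)-F(\bar X_{k-1})}{\bar X_k-\bar X_{k-1}}\leq0.
\]
Hence the left side of \eqref{eq:dissip} is at least $L_n(x)$, which is at least $n\ip{F(x)}{x-\bar X_n}$ by monotonicity.
\end{proof}

The second lemma is the regret bound of Nesterov \cite{Nes09}, in the form that we need. For $k\leq n_0$, we set $X_k(\theta)=X_k$.

\begin{lemma}
\label{lem:regret}
In either regime, uniformly in $x\in\X$ and $\theta\in[0,1]$,
\[
\sum_{k\leq n}\bigl[\ip{g_k(\theta)}{x-X_k(\theta)}+\eps h(X_k(\theta))-\eps h(x)\bigr]\leq o(n).
\]
\end{lemma}

\begin{proof}
Let $\beta_k=k\eps_k$ and $\Phi_k=\max_{x\in\X}\{\ip{kW_k(\theta)}{x}-\beta_kh(x)\}$. For $k>n_0$, \eqref{eq:opt} and Young's inequality give
\begin{align*}
\Phi_k+(\beta_k-\beta_{k-1})h(X_{k+1}(\theta))
&\leq\Phi_{k-1}+\ip{g_k(\theta)}{X_{k+1}(\theta)}-\tfrac{K\beta_{k-1}}{2}\norm{X_{k+1}(\theta)-X_k(\theta)}^2\\
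&\leq\Phi_{k-1}+\ip{g_k(\theta)}{X_k(\theta)}+\frac{\norm{g_k(\theta)}^2}{2K\beta_{k-1}}.
\end{align*}
Sum over $k$ and use $\Phi_n\geq\sum_{k\leq n}\ip{g_k(\theta)}{x}-\beta_nh(x)$. The last terms add up to $o(n)$, because the $g_k(\theta)$ are bounded and $\beta_k\to\infty$. In regime (C), $\beta_k-\beta_{k-1}=\eps$, which gives the claim. In regime (V), all terms involving $h$ add up to $O(\beta_n)=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Integrate Lemma~\ref{lem:regret} against $\rho$, writing $g_k(\theta)=g_k(\bar\theta)+(\theta-\bar\theta)\xi_k$. By \eqref{eq:dissip} and the convexity of $h$,
\begin{equation}
\label{eq:template}
\ip{F(x)}{x-\bar X_n}+\frac\eps n\sum_{k\leq n}[h(X_k)-h(x)]\leq\frac1n\sum_{k\leq n}c_k+o(1),
\end{equation}
where $c_k=\int(\theta-\bar\theta)\ip{\xi_k}{X_k(\theta)}\,d\rho$. Also, \eqref{eq:defect} with $x=0$ gives
\begin{equation}
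\label{eq:disagree}
\norm{F(\bar X_n)-\bar F_n}\leq\frac1n\sum_{k\leq n}\norm{\xi_k}\leq\frac\kappa2.
\end{equation}

\para{Constant case}
We may replace $X_k(\theta)$ by $X_k(\theta)-X_k(\bar\theta)$ in $c_k$. By \eqref{eq:disagree}, this difference has norm at most $|\theta-\bar\theta|\kappa/(2K\eps)$, so $c_k\leq\sigma^2\kappa\norm{\xi_k}/(2K\eps)$. Let $x^*\in\Eq_\eps$ and $v_n=\frac1n\sum_{k\leq n}\norm{X_k-x^*}^2$. Take $x=x^*$ in \eqref{eq:template}, and apply \eqref{eq:opt} on the left and \eqref{eq:defect} on the right. This yields
\[
\frac{K\eps}{2}v_n\leq\frac{\sigma^2\kappa^2}{4K\eps}v_n+o(1),
\]
so $v_n\to0$. Therefore $\bar X_n\to x^*$ and $\bar F_n\to F(x^*)$, and $X_{n+1}\to Q_h(F(x^*)/\eps)=x^*$.

\para{Vanishing case}
Here we use $c_k\leq\sigma\norm{\xi_k}$, and the bound follows from \eqref{eq:template} and \eqref{eq:disagree}. If $\sigma\kappa=0$, every accumulation point $x^*$ of $\bar X_n$ satisfies $\ip{F(x)}{x-x^*}\leq0$ for all $x$. Letting $x\to x^*$ along segments shows that $x^*\in\Eq$.
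\end{proof}

\subsection{Potential games}
For the two pure rules, the regularized potential is a known Lyapunov function \cite{HLMS,CGM15}. We include a direct discrete-time proof, since we need the result without a Sard condition. The case $\rho=\delta_1$ follows the method of Monderer and Shapley \cite{MS96} and Cardaliaguet and Hadikhanloo \cite{CH17}.

\begin{theorem}
\label{thm:potential}
In regime \textup{(C)}, if $\rho=\delta_0$ or $\rho=\delta_1$, the population learns every potential game.
\end{theorem}

\begin{proof}
Let $P_\eps=P-\eps h$, let $L$ be a Lipschitz constant of $F$, and take $n>n_0$.

\para{Fictitious play}
Put $a_n=\norm{X_{n+1}-\bar X_n}^2$. The convexity of $h$ and \eqref{eq:opt} give
\[
P_\eps(\bar X_{n+1})-P_\eps(\bar X_n)\geq\frac{K\eps\,a_n}{2(n+1)}-\frac{L}{(n+1)^2},
\]
so $\sum a_n/n<\infty$. Since $a_n$ is a Lipschitz function of $\bar X_n$, we have $a_{n+1}-a_n=O(1/n)$. If $a_n\geq c>0$ infinitely often, then $a_k\geq c/2$ on infinitely many intervals $[n,(1+c')n]$ with $c'>0$ fixed, which contradicts summability. Thus $a_n\to0$, and all accumulation points of $\bar X_n$ lie in $\Eq_\eps$.

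\para{Dual averaging}
Put $u_n=X_{n+1}-X_n$. Adding two instances of \eqref{eq:opt} gives $\ip{\bar F_n-\bar F_{n-1}}{u_n}\geq K\eps\norm{u_n}^2$. Since $F(X_n)=\bar F_n+(n-1)(\bar F_n-\bar F_{n-1})$, one more use of \eqref{eq:opt} yields
\[
P_\eps(X_{n+1})-P_\eps(X_n)\geq\bigl[(n-1)K\eps-L/2\bigr]\norm{u_n}^2.
\]
Hence $\sum n\norm{u_n}^2<\infty$. By the Cauchy--Schwarz inequality, $\sum_{cn\leq k\leq n}\norm{u_k}\to0$ for each $c\in(0,1)$, so $\frac1n\sum_{k\leq n}\norm{X_k-X_{n+1}}\to0$. Thus $\bar X_n-X_{n+1}\to0$ and $\bar F_n-F(X_{n+1})\to0$. The claim follows from $X_{n+1}=Q_h(\bar F_n/\eps)$.
\end{proof}

\section{Analysis and results: non-convergence}
\label{sec:nonconv}

\subsection{Traps and attractors}
Our counterexamples use only the approximate optimality of the players' choices. A \emph{$\zeta$-process} is a sequence defined as in \eqref{eq:MA}, except that $X_{n+1}(\theta)$ may be any $\zeta$-best response to $W_n(\theta)$, measurable in $\theta$.

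\begin{definition}
\label{def:trap}
An open set $\Omega\subseteq\X\times\R^{\A}$ is a \emph{trap} if:
\begin{enumerate}[(i)]
\item It contains a point $(x,\sum_\alpha x_\alpha F(e_\alpha))$ with $x\in\ri\X$.
\item There are $\zeta>0$ and $n_*$ such that every $\zeta$-process with $n_0\geq n_*$ and $(\bar X_{n_0},\bar F_{n_0})\in\Omega$ satisfies $\Gap(\bar X_n)\geq2\zeta$ for all $n\geq n_0$. We call these processes \emph{trapped}.
\end{enumerate}
\end{definition}

Condition (i) ensures that $\Omega$ is reached by arbitrarily long histories of pure states. We will build traps from the best reply dynamics of an auxiliary continuous payoff field $G$ on the simplex $\Delta_d\subseteq\R^d$:
\begin{equation}
\label{eq:BRD}
\tag{BRD}
\dot m\in\BR_G(m)-m,\qquad\BR_G(m)=\argmax\nolimits_{b\in\Delta_d}\ip{G(m)}{b}.
\end{equation}
A nonempty compact set $\cS$ is an \emph{attractor} if each neighborhood $U$ of $\cS$ contains a compact neighborhood $V$ of $\cS$ such that the solutions starting in $V$ stay in $U$ and, from some common time onward, stay in $\intr V$. A path \emph{$\tau$-tracks} $\cS$ if it stays within $\tau$ of $\cS$ and, on every time interval of length $1/\tau$, within $\tau$ of some solution of \eqref{eq:BRD}. Sequences are regarded as paths by affine interpolation at the times $t_n=\sum_{k\leq n}1/k$, starting from $t_{n_0}$.

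\begin{example}[The Shapley triangle of Gaunersdorfer and Hofbauer \cite{GH95}]
\label{ex:RPS}
With indices modulo $3$, let $G_i(m)=m_{i-1}-2m_{i+1}$ and
\[
\ell_i(m)=G_{i+1}(m)-G_i(m)=m_i+2m_{i+1}-3m_{i+2}.
\]
Two of the $\ell_i$ vanish together only at the barycenter. Elsewhere, the best strategies form a singleton or a pair $\{i,i+1\}$. At almost every time of the second kind, a solution of \eqref{eq:BRD} has $\ell_i(m)=0$ and $\frac{d}{dt}\ell_i(m)=\ell_i(\dot m+m)\geq1$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so these times are negligible.

Since $G_i(e_i)=0$, the function $v=\max_iG_i(m)$ therefore satisfies $\dot v=-v$ away from the barycenter, where $v=-1/3$. Hence $\cS=\{v=0\}$ is an attractor. It is the boundary of the triangle whose vertices are the cyclic shifts of $(4,1,2)/7$, so it lies in $\ri\Delta_3$ and contains no equilibrium.
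\end{example}

The next lemma is a variant of the persistence arguments of Bena\"im, Hofbauer and Sorin \cite{BHS05}; it is proved in Appendix~\ref{app}. Consider families $\cP_j$, $j\geq1$, of paths $(m,\nu)\colon[0,\infty)\to\Delta_d\times\R^d$. Assume that each family is closed under forward time shifts, and that all paths have a common bound and a common Lipschitz constant. A \emph{limit path} is a locally uniform limit of members of $\cP_j$ along a sequence $j\to\infty$.

\begin{lemma}
\label{lem:trap}
Let $U$ be an open neighborhood of an attractor $\cS$, and let $O=U\times\{\norm\nu<\eta\}$ with $\eta>0$. Suppose that every limit path satisfies, at almost every time that it spends in $O$,
\begin{equation}
\label{eq:T}
\tag{T}
\dot\nu=-\nu,\qquad\text{and}\qquad\dot m\in\BR_G(m)-m\ \text{ if }\nu=0.
\end{equation}
Then, for each $\tau>0$, there is a neighborhood $Z$ of $\cS\times\{0\}$ such that, for all large $j$ and every path of $\cP_j$ starting in $Z$, the component $m$ stays in $U$ and $\tau$-tracks $\cS$.
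\end{lemma}

In both applications, $m_n$ and $\nu_n$ are the averages of uniformly bounded sequences $b_k$ and $R_k$, and $n_0\to\infty$ with $j$. Let $b^j(t)=b_{n+1}$ and $R^j(t)=R_{n+1}$ on $[t_n,t_{n+1})$. The interpolated path has derivative $(b_{n+1}-m_n,R_{n+1}-\nu_n)$ there. Hence, along a sequence converging to a limit path $(m,\nu)$,
\begin{equation}
\label{eq:weak}
b^j\rightharpoonup\dot m+m,\qquad R^j\rightharpoonup\dot\nu+\nu\qquad\text{weakly in }L^2\text{ on bounded intervals.}
\end{equation}

\subsection{Heterogeneous populations}
We call $P$ a \emph{ridge potential} if $-P$ is a finite sum of terms $\phi(\ip{a}{x})$ with $\phi$ convex and $C^\infty$. This property will let us pass to congestion games.

\begin{theorem}
\label{thm:simulation}
Suppose that $\rho$ is not a point mass. Let $G$ be any continuous payoff field on $\Delta_d$, let $\cS\subseteq\ri\Delta_d$ be an attractor of \eqref{eq:BRD} containing no equilibrium of $G$, and let $\tau>0$. Then there are a game with $2d$ strategies and an analytic, strictly concave ridge potential, a linear map $\pi\colon\X\to\Delta_d$, and a trap such that $\pi\bar X_n$ $\tau$-tracks $\cS$ for every trapped process.
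\end{theorem}

The idea is to split each strategy $\alpha$ of $G$ into the two sides of a bet. Averaging states and averaging payoffs lead to valuations of this bet that differ by $G_\alpha$. A steep linear term, on which all types agree, acts as a price and balances the two sides. High types then buy, low types sell, and everyone prefers the bet on which the disagreement is largest.

\begin{proof}
Choose $\theta_0$ with $\rho(\{\theta_0\})=0$ and $\lambda:=\rho((\theta_0,1])\in(0,1)$. Adding a constant, assume that all coordinates of $G$ are at least $1$. Choose an open neighborhood $U$ of $\cS$, with $\bar U\subseteq\ri\Delta_d$, and $\gamma\in(0,1]$ such that $\max_\alpha G_\alpha-\min_\alpha G_\alpha\geq\gamma$ on $\bar U$.

Let $N\colon\Delta_d\to\R^d$ be continuous, equal to $G$ on $\bar U$, and zero on the relative boundary of $\Delta_d$. By the Stone--Weierstrass theorem, $N$ is the uniform limit of trigonometric polynomials $N^j$, $j\geq4$. Let $B$ bound all $\norm{N^j}$ on $\Delta_d$.

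\para{Step 1: The games}
The strategies are the pairs $(\alpha,\pm)$, $1\leq\alpha\leq d$. We use the linear coordinates $m=\pi x$ and $y=y(x)$ on $\R^{2d}$ given by
\[
m_\alpha=x_{\alpha+}+x_{\alpha-},\qquad y_\alpha=(1-\lambda)x_{\alpha+}-\lambda x_{\alpha-}.
\]
The $j$-th game has potential
\begin{equation}
\label{eq:P}
P(x)=-\frac1{2j}\norm{m-e_1}^2-\frac M2\norm y^2+r\sum_\alpha N^j_\alpha(m)\sin(y_\alpha/r),
\end{equation}
where we first choose $r=r_j\in(0,1)$ small and then $M=M_j\geq j/r$ large.

To check concavity, write the sum in \eqref{eq:P} as $\sum_lc_l\cos(\ip{\omega_l}{m}+\varphi_l)\sin(y_{\alpha(l)}/r)$ with $c_l\geq0$, and put $u_l^\pm=y_{\alpha(l)}/r\pm\ip{\omega_l}{m}$. Then
\begin{align*}
-P={}&\frac r2\sum_{l,\pm}c_l\Bigl[\tfrac12(u_l^\pm)^2-\sin(u_l^\pm\pm\varphi_l)\Bigr]\\
&+\frac1{2j}\norm{m-e_1}^2+\frac M2\norm y^2-\frac12\sum_lc_l\Bigl[\frac{y_{\alpha(l)}^2}{r}+r\ip{\omega_l}{m}^2\Bigr].
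\end{align*}
Each bracket in the first line is a convex function of a linear form. The second line is a quadratic with positive definite Hessian once $r\sum_lc_l\norm{\omega_l}^2<1/j$ and $M>\sum_lc_l/r$. Hence $P$ is a strictly concave ridge potential.

We also take $r$ so small that $\norm{\nabla_mP}\leq2/j$ on $\X$. The unique equilibrium $x^*$ maximizes $P$, and $P$ vanishes at $(m,y)=(e_1,0)$, so $\norm{\pi x^*-e_1}^2\leq2jr\sqrt d\,B$. For small $r$, this gives $\pi x^*\notin\bar U$. We can therefore choose $\zeta_j\in(0,1/j]$ such that
\begin{equation}
\label{eq:gap}
\Gap(x)\geq2\zeta_j\quad\text{whenever }\pi x\in\bar U.
\end{equation}

Now consider a $\zeta_j$-process in this game. We have $\nabla_yP=R(x)-My$, where $R_\alpha(x)=N^j_\alpha(m)\cos(y_\alpha/r)$. Put
\[
m_n=\pi\bar X_n,\quad\bar y_n=y(\bar X_n),\quad\nu_n=\frac1n\sum_{k\leq n}R(X_k),\quad D_n=R(\bar X_n)-\nu_n,\quad q_n(\theta)=\nu_n+\theta D_n.
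\]
Then $\norm{q_n(\theta)}\leq B$. The part of the forecast that comes from $\nabla_mP$ changes the comparison between any two states by at most $3/j$. Consequently,
\begin{equation}
\label{eq:choice}
\ip{q_n(\theta)-M\bar y_n}{y(X_{n+1}(\theta))-y(x)}\geq-4/j\quad\text{for all }x\in\X.
\end{equation}

\para{Step 2: The bets stay balanced}
The set $y(\X)$ lies in the unit ball and contains the ball of radius $a=\min\{\lambda,1-\lambda\}/\sqrt d$ around $0$. Let $C=1+(2B+1)/a$. We claim that the inequality
\begin{equation}
\label{eq:price}
M\norm{\bar y_n}\leq C
\end{equation}
passes from $n$ to $n+1$ whenever $n\geq\max\{n_0,M^2\}$. If $M\norm{\bar y_n}\leq C-1$, this follows from $\norm{\bar y_{n+1}}\leq\norm{\bar y_n}+1/n$. Otherwise, take $y(x)=-a\bar y_n/\norm{\bar y_n}$ in \eqref{eq:choice} and integrate over $\theta$ to get
\[
M\ip{\bar y_n}{y(X_{n+1})}\leq2B+1-aM\norm{\bar y_n}\leq0.
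\]
In this case $n\norm{\bar y_n}^2\geq1$, so
\[
(n+1)^2\norm{\bar y_{n+1}}^2\leq n^2\norm{\bar y_n}^2+1\leq(n+1)^2\norm{\bar y_n}^2,
\]
which proves the claim.

Let $\cP_j$ consist of all time shifts of the paths $(m_n,\nu_n)$ of $\zeta_j$-processes for which $n_0\geq M^2$ and \eqref{eq:price} holds at $n_0$. We verify \eqref{eq:T} with $\eta=\gamma/4$.

\para{Step 3: Players choose the largest disagreement}
Take a sequence converging to a limit path $(m,\nu)$, and a compact interval $I$ on which this path lies in $O$. Below, $n=n(t)$ is the date that corresponds to time $t$. Since $Mr\to\infty$, \eqref{eq:price} gives $\bar y_n/r\to0$. Hence $D_n$ converges uniformly on $I$ to $D=G(m)-\nu$. The coordinates of $D$ are at least $3/4$, and $\max_\alpha D_\alpha-\min_\alpha D_\alpha\geq\gamma/2$. We take $j$ so large that $D_n\geq0$ on $I$.

Let $\alpha^*$ be a largest coordinate of $D_n$. Let $x(\theta)$ be the vertex $(\alpha^*,+)$ if $\theta>\theta_0$ and the vertex $(\alpha^*,-)$ otherwise. Then $\int y(x(\theta))\,d\rho=0$. With $w(\theta)=(1-\lambda)(\theta-\theta_0)_++\lambda(\theta_0-\theta)_+$, we have
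\[
(\theta-\theta_0)\ip{D_n}{y(x)}\leq w(\theta)\ip{D_n}{\pi x}\quad\text{for all }x\in\X,
\]
with equality at $x=x(\theta)$. Substitute $x(\theta)$ in \eqref{eq:choice}, write $q_n(\theta)=q_n(\theta_0)+(\theta-\theta_0)D_n$, and integrate. This gives
\begin{equation}
\label{eq:surplus}
\int w(\theta)\Bigl[\max_\alpha D_{n,\alpha}-\ip{D_n}{\pi X_{n+1}(\theta)}\Bigr]d\rho\leq\ip{q_n(\theta_0)-M\bar y_n}{y(X_{n+1})}+\frac4j.
\end{equation}

We now integrate the right side over $I$. Since $\bar y_n\to0$ uniformly, $y(X_{n+1})\rightharpoonup0$, as in \eqref{eq:weak}. Since $q_n(\theta_0)$ converges uniformly, its contribution tends to $0$. For the price term, we have
\[
\frac{\ip{\bar y_n}{y(X_{n+1})}}{n+1}\geq\ip{\bar y_n}{\bar y_{n+1}-\bar y_n}\geq\frac{\norm{\bar y_{n+1}}^2-\norm{\bar y_n}^2}{2}-\frac{2}{(n+1)^2}.
\]
Telescoping, and allowing for an incomplete step at each end of $I$, we get
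\[
-M\int_I\ip{\bar y_n}{y(X_{n+1})}\,dt\leq\frac{C^2}{2M}+\frac{2M+2C}{n_0}\longrightarrow0.
\]
Thus the integral over $I$ of the left side of \eqref{eq:surplus} tends to $0$. The bracket there is nonnegative and bounded, and $\rho(\{w<c\})\to0$ as $c\to0$, so the same holds without the factor $w$. With $b^j(t)=\pi X_{n+1}$, we conclude that
\begin{equation}
\label{eq:L1}
\int_I\Bigl[\max_\alpha D_\alpha(t)-\ip{D(t)}{b^j(t)}\Bigr]dt\longrightarrow0.
\end{equation}

By \eqref{eq:weak}, $\dot m+m$ maximizes $\ip{D}{\cdot}$ over $\Delta_d$ almost everywhere on $I$. This gives the second part of \eqref{eq:T}. Moreover, the integrand in \eqref{eq:L1} is at least $\frac\gamma2\min_\alpha b^j_\alpha(t)$, so $b^j$ approaches the boundary of $\Delta_d$ in measure. Since $N$ vanishes there and $\norm{R(X_{n+1})}\leq\norm{N^j(b^j)}$, we get $R(X_{n+1})\to0$ in $L^1(I)$. By \eqref{eq:weak}, $\dot\nu=-\nu$.

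\para{Step 4: The trap}
Let $Z$ be given by Lemma~\ref{lem:trap}, and fix $j$ large. The identity $R_\alpha=F_{\alpha+}-F_{\alpha-}+My_\alpha$ shows that $\nu_n$ is a linear function of $(\bar X_n,\bar F_n)$. The conditions $(m,\nu)\in\intr Z$ and $M\norm y<C$ therefore define an open set $\Omega\subseteq\X\times\R^{\A}$. By the lemma and \eqref{eq:gap}, it satisfies Definition~\ref{def:trap}(ii), and trapped processes have the tracking property.

For (i), take $x$ with $\pi x\in\cS$ and $y(x)=0$. This point lies in $\ri\X$. The corresponding $\nu$ is an average of values of $R$ at vertices, so its norm is at most $\sup_{\Delta_d}\norm{N^j-N}$, which tends to $0$.
\end{proof}

\subsection{Homogeneous populations with an intermediate type}
It remains to treat $\rho=\delta_\theta$ with $0<\theta<1$. By Theorem~\ref{thm:monotone}, a counterexample must have a nonconcave potential.

\begin{theorem}
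\label{thm:blend}
If $\rho=\delta_\theta$ with $0<\theta<1$, some $C^\infty$ potential game with three strategies has a trap.
\end{theorem}

Here the payoffs at the vertices supply a rotation. Thin convex creases in the potential push the population through ties before its mixed states can affect the average payoff.

\begin{proof}
Let $G$, $\ell_i$ and $\cS$ be as in Example~\ref{ex:RPS}. Take an open neighborhood $U$ of $\cS$ whose closure lies in $\ri\X$ and avoids the barycenter. There is $\gamma\in(0,1/2]$ such that, at each point of $\bar U$, at most one $|\ell_i|$ is at most $\gamma$.

\para{Step 1: The game}
Choose $P_0\in C^\infty(\R^3)$ equal to $-\norm x^2/2$ near $\bar U$ and such that $(1-\theta)\nabla P_0(e_i)=G(e_i)+\theta e_i$ for each $i$. Put
\[
B=1+\max_{x\in\X}\norm{(1-\theta)\nabla P_0(x)-G(x)-\theta x}.
\]
Let $\phi\in C^\infty(\R)$ be supported in $[-1,1]$, with $t\phi(t)\geq0$ and $\phi'(0)=9B$. For $r\in(0,\gamma)$, define
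\[
E(x)=r\sum_i\phi(\ell_i(x)/r)\nabla\ell_i,\qquad F=\nabla P_0+E/\theta,\qquad R(x)=(1-\theta)F(x)-G(x)-\theta x.
\]
The field $E$ is a gradient, so the game is potential. Since $|\ell_i|\geq1$ at the vertices, both $E$ and $R$ vanish there.

As $\norm E=O(r)$, we can fix $r$ so small that $\norm R\leq B$ on $\X$, that $2\norm E<\gamma$, and that the coordinates of $F(x)=-x+E(x)/\theta$ are never all equal on $\bar U$. Then $\Gap$ has a positive minimum on $\bar U$.

Let $\tilde G=G+E$. At points of $\bar U$ where $|\ell_i|\leq\gamma$, only the $i$-th term of $E$ survives, and
\begin{equation}
\label{eq:crease}
\tilde G_{i+1}-\tilde G_i=\ell_i+r\phi(\ell_i/r).
\end{equation}
At the other points, $|\ell_i|>2\norm E$. In both cases $\tilde G_{i+1}-\tilde G_i$ has the sign of $\ell_i$, so $\tilde G$ and $G$ have the same best responses on $\bar U$. By compactness, there is also $\eta>0$ such that, on $\bar U$,
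\begin{equation}
\label{eq:tie}
|\tilde G_{i+1}-\tilde G_i|\leq2\eta\quad\Longrightarrow\quad|\ell_i|<\gamma\ \text{ and }\ \phi'(\ell_i/r)\geq8B.
\end{equation}

\para{Step 2: Ties are negligible}
Put $m_n=\bar X_n$ and $\nu_n=\frac1n\sum_{k\leq n}R(X_k)$. Since $G$ is linear, $W_n(\theta)=\tilde G(m_n)+\nu_n$ whenever $m_n\in U$. Let $\cP_j$ consist of all time shifts of the paths $(m_n,\nu_n)$ of $(1/j)$-processes with $n_0\geq j$.

While a limit path lies in $O$, the states $b^j(t)$ are $o(1)$-best responses to $W(t)=\tilde G(m(t))+\nu(t)$. By \eqref{eq:weak}, $b=\dot m+m$ is a best response to $W$ almost everywhere. By \eqref{eq:tie}, the three coordinates of $W$ are never all equal. At almost every time when the largest ones are $W_i=W_{i+1}$, we have $\frac{d}{dt}\ell_i(m)=\ell_i(b)-\ell_i(m)\geq1/2$. Since $\norm{\dot\nu}\leq2B$, \eqref{eq:crease} and \eqref{eq:tie} give
\[
\frac{d}{dt}(W_{i+1}-W_i)\geq\frac{1+8B}{2}-4B>0.
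\]
As in Example~\ref{ex:RPS}, such times are negligible.

At the remaining times in $O$, $b^j(t)$ converges to a vertex, so $R(b^j(t))\to0$. Hence $\dot\nu=-\nu$, and \eqref{eq:T} holds. With $Z$ from Lemma~\ref{lem:trap}, the set
\[
\Omega=\{(x,f):(x,(1-\theta)f-G(x)-\theta x)\in\intr Z\}
\]
satisfies Definition~\ref{def:trap}(ii) with $\zeta=1/j$ and $j$ large. It satisfies (i) with any $x\in\cS$, because $R$ vanishes at the vertices.
\end{proof}

\subsection{Initial histories and congestion games}
Our last lemma shows that the game itself can generate the history that leads into a trap.

\begin{lemma}
\label{lem:start}
Suppose that a game with $A$ strategies and a ridge potential has a trap, with constant $\zeta$. Then there is a game with $2A+1$ strategies and a ridge potential in which every $\zeta$-process with $n_0=1$ and $X_1$ uniform satisfies $\Gap(\bar X_n)\geq2\zeta$ for all large $n$.
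\end{lemma}

\begin{proof}
Add a copy $\alpha'$ of each strategy $\alpha$, and a further copy of strategy $1$, called $0$. Let $\Pi$ be the linear map that merges copies with their originals. By Definition~\ref{def:trap}(i), there are dates $1=T_0<\dots<T_A$, with $T_A\geq n_*$, such that the following history has its averages in $\Omega$: first $\Pi X_1$, and then $e_\alpha$ at all dates in $(T_{\alpha-1},T_\alpha]$.

Strategy $0$ will serve as a clock. If it is not used after date $1$, its average frequency at date $n$ is $z_n=1/((2A+1)n)$. Choose $c_\alpha\in(z_{T_\alpha},z_{T_\alpha-1})$ and put $f_\alpha(z)=\sum_{\beta\geq\alpha}(z-c_\beta)$. For $T_{\alpha-1}\leq n<T_\alpha$, the number $f_\alpha(z_n)$ is positive and exceeds $f_\beta(z_n)$ for all $\beta\neq\alpha$. For $z<c_A$, all $f_\alpha(z)$ are negative. Define
\[
\Psi(x)=\sum_\alpha\Bigl[x_{\alpha'}f_\alpha(x_0)-\frac a2x_{\alpha'}^2\Bigr]-b(x_0+x_0^2).
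\]
Take $a>0$ so small that $\alpha'$ is the unique largest coordinate of $\nabla\Psi(x)$ whenever $x_0=z_n$ with $T_{\alpha-1}\leq n<T_\alpha$. Then take $b$ so large that the quadratic $\Psi$ is concave and $\partial_0\Psi\leq-1$ on the simplex.

The new game has the ridge potential $P\circ\Pi+\Gamma\Psi$, with $\Gamma$ large. Since $\nabla\Psi$ is affine, the forecast of every type is the old forecast along $(\Pi X_k)$, which is bounded, plus $\Gamma\nabla\Psi(\bar X_n)$. By induction on $n$, as $\Gamma\to\infty$ we have $X_{n+1}\to e_{\alpha'}$ for $T_{\alpha-1}\leq n<T_\alpha$, uniformly over $\zeta$-processes. Fix $c\in(z_{T_A},c_A)$. For large $\Gamma$, the projected history at date $T_A$ has its averages in $\Omega$, and the frequency of $0$ is at most $c$.

While this frequency is at most $c$, the coordinates of $\nabla\Psi$ for the new strategies are negative and bounded away from zero, and the others are zero. The new strategies therefore receive mass $O(1/\Gamma)$, so for large $\Gamma$ the frequency stays at most $c$ forever. Thus, from date $T_A$ onward, each copy is worse than its original. It follows that $\Pi X_n$ is a trapped $\zeta$-process of the old game, and that the new gap at $\bar X_n$ is at least the old gap at $\Pi\bar X_n$.
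\end{proof}

We can now prove the results of Section~\ref{sec:dynamics}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The convergence claims follow from Theorems~\ref{thm:monotone} and~\ref{thm:potential}. Conversely, suppose that $F$ has a trap with constant $\zeta$, and take $s\geq H\sup_n\eps_n/\zeta$. Then \eqref{eq:MA} for the game $sF$ is a $\zeta$-process for $F$, and the set $\Eq_\eps$ of $sF$ lies in $\{\Gap_F\leq\zeta\}$. Hence the population does not learn $sF$. If $\rho$ is not a point mass, Theorem~\ref{thm:simulation} and Example~\ref{ex:RPS} provide such an $F$ with six strategies and a strictly concave potential. If $\rho=\delta_\theta$ with $0<\theta<1$, use Theorem~\ref{thm:blend}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:congestion}]
Apply Lemma~\ref{lem:start} to the six-strategy game with a trap just considered. This gives a game with $13$ strategies and potential $-\sum_e\phi_e(\ip{a_e}{x})$. Changing a potential off the simplex adds a state-dependent multiple of $\mathbf1=(1,\dots,1)$ to $F$, which affects neither the processes nor the gap. By an affine change of variable in each $\phi_e$, we may therefore assume that $a_e\in(0,1)^{13}$.

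Perturb the $a_e$ to rational vectors with a common denominator $q$, and add a small positive multiple of $t^2$ to each $\phi_e(t)$. We can do this so that the new field $F'$ differs from $F$ by at most $\zeta/4$ in each coordinate. Every $(\zeta/2)$-process for $F'$ is then a $\zeta$-process for $F$. From the uniform start, it therefore satisfies $\Gap_{F'}(\bar X_n)\geq3\zeta/2$ for large $n$. Finally, by writing half of each term as a function of $\ip{\mathbf1-a_e}{x}$, we may assume that $\sum_ea_{e\alpha}$ does not depend on $\alpha$.

The congestion game has strategies $(\alpha,i)$ and resources $(e,l)$, with $i,l\in\mathbb Z/q\mathbb Z$. Strategy $(\alpha,i)$ uses $(e,l)$ if $l-i\in\{1,\dots,qa_{e\alpha}\}$. This resource has cost $c+s\phi_e'(t)/q$ at load $t$, where $s\geq2\log(13)\sup_n\eps_n/\zeta$ and $c$ makes all costs positive. All strategies use the same number of resources, so $c$ plays no role.

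Call a state \emph{symmetric} if it has the form $x_{(\alpha,i)}=x_\alpha/q$. At such a state, the load on $(e,l)$ is $\ip{a_e}{x}$, and the payoff of $(\alpha,i)$ is $sF'_\alpha(x)$ up to a term common to all strategies. Under logit choice from the uniform start, all states are therefore symmetric, and the masses $x_\alpha$ follow \eqref{eq:MA} with logit choice for $sF'$. This is a $(\zeta/2)$-process for $F'$, so the gap in the congestion game is eventually at least $3s\zeta/2$.

If $\eps>0$, the regularized equilibrium of the congestion game is unique. It is thus invariant under shifting $i$, hence symmetric, and its gap is at most $\eps\log13\leq s\zeta/2$. So no accumulation point of $\bar X_n$ lies in $\Eq\cup\Eq_\eps$.
\end{proof}

\section{Extensions and concluding remarks}
\label{sec:extensions}

\subsection{Other forms of heterogeneity}
Theorem~\ref{thm:monotone}(b) remains valid if the population is divided into finitely many groups, each with its own regularizer and its own weights in regime (V). Indeed, Lemma~\ref{lem:regret} applies to each group separately. Differences of this kind are thus harmless in monotone games, in contrast with differences in $\theta$.

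\subsection{Exact best responses}
Traps are defined for all $\zeta$-processes. Theorem~\ref{thm:simulation} and Lemma~\ref{lem:start} therefore also cover a mixture of unregularized fictitious play and ``follow the leader'', with any tie-breaking rule. Unregularized fictitious play alone converges in all $C^1$ monotone games \cite{HLMS,Hou26}. That guarantee is lost when any positive fraction of the players, short of all of them, averages payoffs.

\subsection{Open questions}
In regime (V), our proofs give only the ``only if'' part of Theorem~\ref{thm:main}(b). We make no claim there about pure dual averaging with a nonconcave potential; see Anagnostides et al.\ \cite{APPS26} for related non-convergence results. We also do not know whether six strategies are needed in Theorem~\ref{thm:main}(a), or whether Theorem~\ref{thm:congestion} holds on parallel links or with convex costs.

\appendix

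\section{Persistence of attractors}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Shrink $U$ so that it lies within $\tau$ of $\cS$. Choose a compact neighborhood $V$ of $\cS$ and $T\geq1/\tau$ such that solutions of \eqref{eq:BRD} starting in $V$ stay in $U$ and lie in $\intr V$ at time $T$. Call a path $(m,\nu)$ \emph{good} if it stays in $O$ on $[0,2T]$, if $m(T)\in\intr V$, and if $m$ is at uniform distance less than $\tau$ from a solution of \eqref{eq:BRD} on $[0,2T]$. This condition is open for locally uniform convergence.

A limit path starting in $V\times\{0\}$ is good. Indeed, by \eqref{eq:T}, it has $\nu=0$ and solves \eqref{eq:BRD} until it first leaves $O$, and the choice of $V$ prevents it from leaving.

The set of limit paths is compact, by the Arzel\`a--Ascoli theorem and a diagonal argument. Hence there is $\eta'>0$ such that all limit paths starting in $Z=V\times\{\norm\nu\leq\eta'\}$ are good. By \eqref{eq:T}, they satisfy $\nu(T)=e^{-T}\nu(0)$, so they lie in $\intr Z$ at time $T$.

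It follows that, for all large $j$, every path of $\cP_j$ starting in $Z$ is good and lies in $\intr Z$ at time $T$. Otherwise, a sequence of exceptions would have a subsequence converging to a limit path that starts in $Z$ and violates one of these open conditions. Since $\cP_j$ is closed under shifts, we can repeat the argument at times $T,2T,\dots$. Every interval of length $1/\tau$ lies in some $[lT,(l+2)T]$, which completes the proof.
\end{proof}

\end{document}
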